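\documentclass[reqno]{amsart}
\usepackage{mathtools,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Minimum norm interpolation via the Gauss-Newton flow]
{Exact minimum norm interpolation at finite width via the Gauss-Newton flow in two-layer networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine which interpolants the Gauss-Newton flow selects when a wide two-layer network is trained on the square loss from small initial weights, with no regularization. For ReLU networks with weight normalization, we prove that for all distinct inputs and all labels, a finite width suffices for the following to hold with high probability: as the scale of a symmetric initialization with small gains tends to zero, the trained network approaches the interpolants whose weight norm is globally minimal among networks of all widths. For networks without normalization, with a smoothed ReLU, Gaussian hidden weights and zero output weights, we prove the same for almost all labels. Earlier results of this type for unregularized regression concern the gradient flow and require special data, such as orthogonal inputs. We assume neither that the dynamics converges, nor that the Jacobian keeps its rank, nor that the minimizer is unique.
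\\ \\
MSC classes: 68T07, 37N40, 90C26
\end{abstract}

\maketitle

\section{Introduction and Main Results}

A wide two-layer network can fit a finite data set in many ways, and its predictions depend on which fit the training algorithm selects. The usual benchmark is the interpolant of smallest weight norm among networks of all widths. It minimizes the variation norm, which controls generalization and adapts to low-dimensional structure in the data \cite{bach}. The problem addressed here is whether training on the square loss, with no penalty term, can reach this interpolant for general data.

For classification, Chizat and Bach \cite{chibac-2} proved the corresponding statement at infinite width, for smooth homogeneous neurons, assuming that the dynamics converges. For regression much less is known. The gradient flow from small initial weights finds the minimum norm interpolant when the inputs are orthogonal \cite{boupilfla}. The recent work \cite{town} treats orthogonal inputs at much smaller width, and describes the general regression problem as largely open. For correlated inputs the gradient flow can select a different interpolant \cite{chienglaz}, and already for one ReLU neuron no nontrivial regularizer describes its choice \cite{varsha}. In \cite{parpelwoj}, convergence to minimum norm interpolants is proved with an explicit penalty and studied numerically without one.

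We consider the Gauss-Newton flow, also called the natural gradient flow. Its convergence near the initialization is studied in \cite{zhamargro,cayci}, and its bias for linear networks in \cite{kermeshus}. Arbel, Menegaux and Wolinski \cite{arbmenwol} raised the question of its implicit bias in two-layer networks that learn features. They found experimentally that small initial weights and small steps lead to networks that generalize well. Their convergence theorem requires an almost optimal output layer at the start, and does not identify the limit.

We prove that the limit is a \emph{global} minimizer of the norm, and that this holds \emph{exactly at finite width}. Theorem \ref{thm-relu} concerns ReLU networks with weight normalization \cite{salkin}, and covers every label vector. Theorem \ref{thm-smooth} concerns networks without normalization, initialized as in the experiments of \cite{arbmenwol}. It covers smoothed versions of ReLU and almost every label vector. Section \ref{sec-comp} compares these results with training on fixed features, and states what they leave open.

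The proofs use several known ideas. When the Jacobian has full rank, the Gauss-Newton flow moves the outputs along a straight line \cite{zhamargro,chen}; we also use the least squares formulation from \cite{chen} at points of rank loss. We show that along this line a rescaled weight norm decreases. This resembles the monotonicity of the normalized margin in \cite{lyuli}, and the norm descent caused by weight decay in \cite{boupesdra}. The early phase in Theorem \ref{thm-relu} is controlled by an entropy estimate of the kind used for diagonal linear networks \cite{woo} and for the Physarum dynamics \cite{strvis}. The plan of following a global mirror descent phase by a local phase is due to Chizat \cite{chizat}, who treats penalized problems with smooth features and a nondegenerate minimizer. We replace nondegeneracy by a gap between finitely many convex programs indexed by activation patterns, related to those in \cite{pilerg}. The escape argument in Theorem \ref{thm-smooth} is adapted from \cite{chibac-1}, and the finiteness of multipliers used there is a form of semialgebraic genericity as in \cite{druioflew}.

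\subsection{Definition of the model}

Let $d\geq2$, and let $x_1,\dots,x_N\in\R^d$ be nonzero and pairwise non-parallel. This holds for arbitrary distinct inputs once a coordinate $1$ is appended to account for biases. Let $X\in\R^{N\times d}$ have rows $x_i$, and let $y\in\R^N\setminus\{0\}$ be the label vector. We write $\Sp$ for the unit sphere in $\R^d$, $\sigma(r)=\max\{r,0\}$, and
\begin{equation}\label{eq-psi}
	\psi(z):=(\sigma(z\cdot x_1),\dots,\sigma(z\cdot x_N))\in\R^N \,.
\end{equation}
The components of $\psi$ have their kinks on distinct hyperplanes. They are therefore linearly independent, and $\psi(\Sp)$ spans $\R^N$.

A weight normalized neuron has an output weight $a_j\in\R$, a gain $\gamma_j\in\R$, and a vector $v_j\in\R^d\setminus\{0\}$ with direction $u_j:=v_j/|v_j|$. For $\theta=(a_j,\gamma_j,v_j)_j$, the network, its output vector and its weight norm are
\[
	f_\theta(x)=\sum_j a_j\gamma_j\,\sigma(u_j\cdot x)\,,\quad
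	F(\theta)=\sum_j a_j\gamma_j\,\psi(u_j)\,,\quad
	\cE(\theta)=\frac12\sum_j(a_j^2+\gamma_j^2)\,.
\]
This is an ordinary ReLU network with hidden weights $|\gamma_j|u_j$ and output weights $\pm a_j$, and $\cE$ is half the sum of the squares of those weights. The cost is $\frac12|F(\theta)-y|^2$. The function $\cE$ plays no part in the training.

\subsection{Minimum norm interpolation}

We define
\begin{equation}\label{eq-R}
\begin{aligned}
	\cR(y)&:=\min\Big\{\sum_k|c_k|\;:\;\sum_kc_k\psi(u_k)=y\,,\;u_k\in\Sp\Big\}\\
	&\phantom{:}=\max\big\{\lambda\cdot y\;:\;|\lambda\cdot\psi(u)|\leq1\text{ for all }u\in\Sp\big\}\,,
\end{aligned}
\end{equation}
where the sums have any finite length. This is the norm on $\R^N$ whose unit ball is the convex hull of $\pm\psi(\Sp)$, and the second line is its dual description. It is the least variation norm of an interpolant. Since $|a\gamma|\leq\frac12(a^2+\gamma^2)$, with equality for $|a|=|\gamma|$, it is also the minimum of $\cE$ over interpolating networks of all widths. A network attaining it is called a \emph{minimum norm interpolant}.

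For $z\in\R^d$, let $A(z)$ be the matrix $X$ with the rows satisfying $z\cdot x_i\leq0$ set to zero, and let
\[
	L(z):=\{\zeta\in\R^d\;:\;\zeta\cdot x_i=0\text{ whenever }z\cdot x_i=0\}\,.
\]
Then $z\in L(z)$ and $\psi(z)=A(z)z$. A small change of $z$ preserves the nonzero signs among the $z\cdot x_i$. Hence, for all $z'$ close enough to $z$,
\begin{equation}\label{eq-nest}
	L(z)\subseteq L(z')\qquad\text{and}\qquad A(z')\zeta=A(z)\zeta\quad\text{for }\zeta\in L(z)\,.
\end{equation}
Both $A(z)$ and $L(z)$ depend only on the activation pattern $p=\sign(Xz)\in\{-1,0,1\}^N$, so we may write $A_p$ and $L_p$. For a set $\Pi$ of patterns, let
\begin{equation}\label{eq-V}
	V(\Pi):=\min\Big\{\sum_{p\in\Pi}|\zeta_p|\;:\;\zeta_p\in L_p\,,\;\sum_{p\in\Pi}A_p\zeta_p=y\Big\}\,,
\end{equation}
with $V(\Pi)=\infty$ if the constraints cannot be met. There are finitely many such sets. Therefore
\begin{equation}\label{eq-gap}
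	\cR_+(y):=\min\big(\{2\cR(y)\}\cup\{V(\Pi):V(\Pi)>\cR(y)\}\big)\;>\;\cR(y)\,.
\end{equation}
This number depends on the data, but not on the width.

\subsection{The Gauss-Newton flow}\label{ssec-flow}

The flow is
\begin{equation}\label{eq-GN}
	\partial_s\theta=D(\theta)^+\big(y-F(\theta)\big)\,,\qquad s\geq0\,,
\end{equation}
where $D$ is the Jacobian of $F$ and $D^+$ its Moore-Penrose inverse. To define $D$ at the kinks of $\sigma$, let $T_\theta$ be the space of variations with $\delta v_j\in L(v_j)$ for all $j$. The restriction of $F$ to $\theta+T_\theta$ is smooth near $\theta$. We let $D(\theta)$ be its differential, extended by zero on $T_\theta^\perp$. Away from the kinks this is the usual Jacobian. An \emph{orbit} is a locally Lipschitz curve satisfying \eqref{eq-GN} for almost every $s\geq0$.

The derivative of a Lipschitz function vanishes almost everywhere on its zero set. Applying this to the functions $v_j\cdot x_i$, we see that every locally Lipschitz curve satisfies
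\begin{equation}\label{eq-chain}
	\partial_s\theta\in T_\theta\,,\qquad \partial_sF(\theta)=D(\theta)\,\partial_s\theta\qquad\text{for almost every }s\,.
\end{equation}
Orbits need not be unique, and our results hold for all of them. In particular, they do not depend on a convention for $\sigma'(0)$. Indeed, a Jacobian $J$ formed with any values of $\sigma'(0)$ agrees with $D$ on $T_\theta$. If the shortest least squares solution $J^+(y-F)$ lies in $T_\theta$, then it equals $D^+(y-F)$. So by \eqref{eq-chain}, every locally Lipschitz solution of $\partial_s\theta=J^+(y-F)$ is an orbit.

\section{Gauss-Newton flow for weight normalized ReLU networks}

Fix directions $u_1^0,\dots,u_m^0\in\Sp$. We use each direction twice, with opposite signs, so that the initial network is zero. That is, we set $u^0_{j+m}=u^0_j$, $\eps^0_j=1$ and $\eps^0_{j+m}=-1$ for $j\leq m$, and start from
\begin{equation}\label{eq-init}
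	a_j(0)=\eps_j^0\,\alpha\,,\qquad\gamma_j(0)=\alpha\,,\qquad v_j(0)=\beta\,u_j^0\,,\qquad j=1,\dots,2m\,.
\end{equation}
Let $\cR_0(y)$ denote the minimum in \eqref{eq-R} when only the directions $u_1^0,\dots,u_m^0$ are allowed.

\begin{theorem}\label{thm-relu}
Let $y\in\R^N\setminus\{0\}$ be arbitrary.
\begin{enumerate}
\item[(i)] Assume that $\psi(u_1^0),\dots,\psi(u_m^0)$ span $\R^N$. Then for all $\alpha,\beta>0$ there is an orbit with initial data \eqref{eq-init}. Every such orbit satisfies $F(\theta(s))=(1-e^{-s})y$, and converges to a point $\theta_\infty$ with $F(\theta_\infty)=y$.
\item[(ii)] Assume in addition that $\cR_0(y)<\cR_+(y)$. Then there is a constant $C$, depending only on the data and on the $u_j^0$, such that for $0<\beta<1$ and $0<\alpha\leq\beta/C$, every orbit satisfies
\begin{equation}\label{eq-main}
	\cR(y)\;\leq\;\cE(\theta_\infty)\;\leq\;\cR(y)+\frac{C}{\log(1/\beta)}\,.
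\end{equation}
Every sequence of such networks $f_{\theta_\infty}$ with $\beta\to0$ has a subsequence converging locally uniformly to a minimum norm interpolant.
\item[(iii)] If $u_1^0,\dots,u_m^0$ are independent and uniform on $\Sp$, then the assumptions of (i) and (ii) hold with probability at least $1-Me^{-m/M}$. Here
\[
	M=\Big(1+\frac{8\Lambda\,\cR_+(y)}{\cR_+(y)-\cR(y)}\Big)^d,\qquad
	\Lambda=\sup_{u\neq u'\in\Sp}\frac{\cR(\psi(u)-\psi(u'))}{|u-u'|}<\infty\,.
\]
\end{enumerate}
\end{theorem}

The ratio $\alpha/\beta$ may be kept fixed in (ii). The limit $\beta\to0$ is then the usual one, in which a fixed initial vector is multiplied by a vanishing scale.

\begin{proof}
We omit the argument $y$ from $\cR$, $\cR_0$ and $\cR_+$. Part (i) is proved in Steps 1--3, part (ii) in Steps 4--6, and part (iii) in Step 7.

\medskip\noindent
\emph{Step 1. Properties of all orbits.}
For each $j$, the vectors $(a_j,-\gamma_j,0)$ and $(0,0,v_j)$ in the $j$-th block lie in $\ker D$. The velocity is orthogonal to $\ker D$, so orbits remain in the closed set
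\[
	\cM:=\{\theta\;:\;a_j^2=\gamma_j^2\,,\;|v_j|=\beta\text{ for all }j\}\,.
\]
Let $e:=\nabla\cE=(a_j,\gamma_j,0)_j$. Then
\begin{equation}\label{eq-euler}
	De=2F\,,\qquad|e|^2=2\cE\,.
\end{equation}
In particular, $F$ lies in the range of $D$, whatever the rank of $D$.

Let $t:=1-e^{-s}$ and $\Delta:=F(\theta)-ty$, and let $\cP^\perp:=1-DD^+$. Since $\cP^\perp F=0$, equations \eqref{eq-GN} and \eqref{eq-chain} give
\[
	\partial_s\Delta=-\Delta-\cP^\perp y=-\Delta+t^{-1}\cP^\perp\Delta\,.
\]
For small $s$, the columns $\gamma_j\psi(u_j)$ of $D$ span $\R^N$. Then $\cP^\perp=0$, and $\Delta(0)=0$ implies $\Delta=0$. For later $s$, the factor $t^{-1}$ is bounded, and $\Delta=0$ by Gronwall's inequality. Thus $F=ty$ along the entire orbit.

From now on we use $t\in[0,1)$ as time, and a dot denotes $\partial_t$. Let $P:=D^+D$, so that $Q:=1-P$ is the orthogonal projector onto $\ker D$. By \eqref{eq-euler},
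\begin{equation}\label{eq-flow-t}
	\dot\theta=D^+y=\frac{Pe}{2t}\,.
\end{equation}
The rescaled norm $G(t):=\cE(\theta(t))/t$ therefore satisfies
\begin{equation}\label{eq-mono}
	G\geq\frac{\cR(ty)}{t}=\cR\,,\qquad
	t\,\dot G=\frac{|Pe|^2-|e|^2}{2t}=-\frac{|Qe|^2}{2t}\leq0\,.
\end{equation}
It follows that $|\dot\theta|^2\leq G/(2t)$ stays bounded as $t\to1$. Hence $\theta_\infty$ exists, $F(\theta_\infty)=y$, and $\cE(\theta_\infty)=G(1)$.

\medskip\noindent
\emph{Step 2. Coordinates in which $F$ is piecewise linear.}
For $\theta\in\cM$, let $z_j:=|a_j\gamma_j|u_j$. We call the neuron $j$ \emph{active} if $z_j\neq0$, and then set $\eps_j:=\sign(a_j\gamma_j)$. Otherwise $a_j=\gamma_j=0$, and we set $\eps_j:=1$. Thus
\[
	F=\sum_j\eps_j\psi(z_j)\,,\qquad\cE=\sum_j|z_j|\,.
\]
Let vectors $\zeta_j\in L(z_j)$ be given for the active neurons. Their \emph{lift} $\widehat\zeta\in T_\theta$ is the variation that moves each $z_j$ with velocity $\zeta_j$, namely
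\[
	(\delta a_j,\delta\gamma_j)=\frac{u_j\cdot\zeta_j}{2|z_j|}\,(a_j,\gamma_j)\,,\qquad
	\delta v_j=\frac{\beta}{|z_j|}\big(\zeta_j-(u_j\cdot\zeta_j)u_j\big)\,,
\]
with zero components for the inactive neurons. With sums over the active neurons,
\begin{equation}\label{eq-lift}
\begin{gathered}
	D\widehat\zeta=\sum_j\eps_jA(z_j)\zeta_j\,,\qquad
	e\cdot\widehat\zeta=\sum_ju_j\cdot\zeta_j\,,\\
	|\widehat\zeta|^2\leq\sum_j\Big(\frac{|\zeta_j|^2}{2|z_j|}+\frac{\beta^2|\zeta_j|^2}{|z_j|^2}\Big)\,.
\end{gathered}
\end{equation}
The kernel of $D$ contains $T_\theta^\perp$, the two vectors per neuron from Step 1, and the whole block of each inactive neuron. The vectors orthogonal to all of these are exactly the lifts. So every vector in $(\ker D)^\perp$ is a lift. Since $e$ is the lift of $(2z_j)_j$, the vector $Qe=e-Pe$ is a lift as well.

We claim that $b(\theta):=\frac12|Pe|$ is upper semicontinuous on $\cM$, even where the rank of $D$ changes. It suffices to show that $|Qe|$ is lower semicontinuous at each $\theta$ with $Qe\neq0$. Write $Qe=\widehat\zeta$ at $\theta$. For $\theta'\in\cM$ near $\theta$, let $\widehat\zeta'$ be the lift at $\theta'$ of the same $\zeta_j$, extended by zero to any further active neurons. By \eqref{eq-nest} and \eqref{eq-lift}, this lift is defined and lies in $\ker D(\theta')$. It tends to $\widehat\zeta$ as $\theta'\to\theta$. Hence
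\[
	|Q(\theta')e(\theta')|\;\geq\;\frac{e(\theta')\cdot\widehat\zeta'}{|\widehat\zeta'|}\;\longrightarrow\;|Q(\theta)e(\theta)|\,,
\]
which proves the claim.

\medskip\noindent
\emph{Step 3. Existence of an orbit.}
On $\theta(0)+T_{\theta(0)}$, the matrix $D$ is smooth and of rank $N$ near $\theta(0)$. So $\dot\theta=D^+y$ has a classical solution on some interval $[0,t_0]$ with $0<t_0<1$. It lies in $\cM$ and satisfies $F=ty$.

For $0<\eta\leq1$, an \emph{$\eta$-curve} is a locally Lipschitz curve in $\cM$ that starts from $\theta(t_0)$ at time $t_0$, is defined on a subinterval of $[t_0,1]$, and satisfies
\[
	F(\theta(t))=ty\,,\qquad
	t\,|\dot\theta(t)|\leq\eta+\sup\{b(\theta'):\theta'\in\cM,\;|\theta'-\theta(t)|\leq\eta\}\quad\text{a.e.}
\]
Since $b(\theta)\leq|\theta|$, these curves are uniformly bounded and uniformly Lipschitz. In particular, each extends to the right endpoint $t'$ of its interval.

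If $t'<1$, the curve can be prolonged. Write $D^+y=\widehat\zeta$ at $\theta(t')$. Then $D\widehat\zeta=y$, because $y=F/t'$ lies in the range of $D$. Move the active neurons within $\cM$ so that $z_j(t)=z_j(t')+(t-t')\zeta_j$, and leave the others fixed. For a short time no activation pattern changes, so that $F=ty$ exactly. This continuation is smooth with initial speed $b(\theta(t'))/t'$, so it also obeys the speed bound for a short time. By Zorn's lemma, there is an $\eta$-curve on all of $[t_0,1]$.

By the Arzel\`a-Ascoli theorem, these curves converge uniformly along a sequence $\eta\to0$. The limit is a Lipschitz curve in $\cM$ with $F=ty$. Upper semicontinuity of $b$ gives $|\dot\theta|\leq b(\theta)/t=|D^+y|$ almost everywhere, while \eqref{eq-chain} gives $D\dot\theta=y$. As $D^+y$ is the unique shortest solution of this linear equation, $\dot\theta=D^+y$. Returning to the time $s$, we obtain an orbit. This proves (i).

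\medskip\noindent
\emph{Step 4. The rescaled norm falls below $\cR_+$.}
Let
\[
	\cR_1:=\tfrac12(\cR_0+\cR_+)\,,\qquad B:=(\beta/\alpha)^{1/3}\,,\qquad t_1:=B\alpha^2=B^{-5}\beta^2\,.
\]
We show that $G(t_1)\leq\cR_1$ if $B$ is large. Constants in this step depend only on the data and on the $u_j^0$.

The columns of $D$ belonging to the $a_j$ and $\gamma_j$ show that
\[
	DD^T\;\geq\;H:=\sum_j2|z_j|\,\psi(u_j)\psi(u_j)^T\,,
\]
and $H$ is continuous along the orbit. While $H>0$, we have $\dot\theta=D^T\lambda$ with $\lambda:=(DD^T)^{-1}y$. In particular, $\dot a_j=\gamma_j\,\lambda\cdot\psi(u_j)$ and $\dot\gamma_j=a_j\,\lambda\cdot\psi(u_j)$. Solving these linear equations gives $\eps_j=\eps_j^0$ and
\[
	\ell_j(t):=\log\frac{|z_j(t)|}{\alpha^2}=2\eps_j^0\int_0^t\lambda\cdot\psi(u_j)\,dt'\,.
\]
Let
\[
	q(t):=\int_0^t\lambda\,dt'\,,\qquad I(t):=\int_0^t|\lambda|\,dt'\,,\qquad
	r(t):=\max_j\sup_{t'\leq t}|u_j(t')-u_j^0|\,.
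\]
By the spanning assumption, there are $r_0,c_0>0$ such that $\sum_{j\leq m}\psi(u_j')\psi(u_j')^T\geq c_0$ whenever $|u_j'-u_j^0|\leq r_0$ for all $j$.

Consider the largest initial subinterval of $[0,t_1]$ on which
\begin{equation}\label{eq-boot}
	H>0\,,\qquad r\leq r_0\,,\qquad4\|X\|\,rI\leq1\,.
\end{equation}
Since $\psi$ is $\|X\|$-Lipschitz, on this interval we have
\begin{equation}\label{eq-log}
	|\ell_j-2\eps_j^0\,q\cdot\psi(u_j^0)|\leq1\,,\qquad|\ell_j-2\eps_j^0\,q\cdot\psi(u_j)|\leq1\,.
\end{equation}
In each pair $\{j,j+m\}$, one neuron has $\eps^0_j\,q\cdot\psi(u_j^0)\geq0$, and hence $\ell_j\geq-1$. Keeping only these neurons in $H$, we get $H\geq c\alpha^2$. Consequently $|\lambda|\leq C\alpha^{-2}$ and $|\dot\theta|^2=\lambda\cdot y\leq C\alpha^{-2}$. Since $\beta|\dot u_j|\leq|\dot\theta|$ and $t\leq B\alpha^2$, it follows that
\[
	I\leq CB\,,\qquad r\leq CB\alpha/\beta=CB^{-2}\,.
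\]
For large $B$, all three conditions in \eqref{eq-boot} thus hold with a margin. By continuity, they hold on all of $[0,t_1]$.

We now evaluate at $t_1$, and set $\ell:=\log(\cE/\alpha^2)\geq\max_j\ell_j$. Jensen's inequality and the second bound in \eqref{eq-log} give
\[
	\cE\,\big(\ell-\log(2m)\big)\;\leq\;\sum_j|z_j|\,\ell_j\;\leq\;2q\cdot F+\cE\;=\;2t_1\,q\cdot y+\cE\,.
\]
Each direction occurs with both signs, so the first bound in \eqref{eq-log} gives
\[
	2q\cdot y\;\leq\;\cR_0\max_j2|q\cdot\psi(u_j^0)|\;\leq\;\cR_0\,(\ell+1)\,.
\]
Together these yield $G(t_1)\,(\ell-\log(2m)-1)\leq\cR_0\,(\ell+1)$. Moreover $\ell\geq\log(B\cR)$, because $\cE\geq t_1\cR$. As $\cR_0<\cR_1$, we obtain $G(t_1)\leq\cR_1$ for all large $B$. By \eqref{eq-mono},
\begin{equation}\label{eq-below}
	G(t)\leq\cR_1<\cR_+\qquad\text{for }\beta^2\leq t\leq1\,.
\end{equation}

\medskip\noindent
\emph{Step 5. A descent direction below $\cR_+$.}
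Let $Z$ be the compact set of all $(\eps,z)\in\{\pm1\}^{2m}\times(\R^d)^{2m}$ with
\[
	\sum_j\eps_j\psi(z_j)=y\,,\qquad\|z\|:=\sum_j|z_j|\leq\cR_1\,.
\]
We claim that there is a $\kappa>0$ with the following property. For each $(\eps,z)\in Z$, there are $\zeta_j\in L(z_j)$, indexed by the active neurons, such that
\begin{equation}\label{eq-desc}
	\sum_j\eps_jA(z_j)\zeta_j=0\,,\qquad|\zeta_j|\leq|z_j|\,,\qquad
	\sum_j\frac{z_j}{|z_j|}\cdot\zeta_j\leq-\kappa\,(\|z\|-\cR)\,.
\end{equation}
Since $\|z\|\geq\cR$ on $Z$, compactness reduces the claim to a neighborhood in $Z$ of a given point $(\eps,z^*)$. We may take the signs to be constant there.

If $\|z^*\|=\cR$, let $\zeta_j:=z_j^*-z_j$. For $z$ near $z^*$, \eqref{eq-nest} shows that $\zeta_j\in L(z_j)$ and $A(z_j)\zeta_j=\psi(z_j^*)-\psi(z_j)$. Also, $z_j=0$ implies $z_j^*=0$. This gives the first condition. The second holds with equality if $z_j^*=0$, and holds near $z^*$ if $z_j^*\neq0$. The third holds with $\kappa=1$, by the Cauchy-Schwarz inequality.

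If $\|z^*\|>\cR$, let $\Pi$ be the set of patterns of the nonzero $z_j^*$. Summing the $\eps_jz_j^*$ within each pattern gives a feasible point of \eqref{eq-V}. Thus $V(\Pi)\leq\|z^*\|<\cR_+$, and \eqref{eq-gap} forces $V(\Pi)\leq\cR$. Take a minimizer $(\zeta_p)$ of \eqref{eq-V}. For each $p\in\Pi$, choose one neuron $j$ that is active in $z^*$ with pattern $p$, and set $\zeta_j^\circ:=\eps_j\zeta_p$. Set all other $\zeta_j^\circ$ to zero. Define $\zeta_j:=\delta\,(\zeta_j^\circ-z_j^*)$, with $\delta>0$ so small that $|\zeta_j|\leq\frac12|z_j^*|$ for all $j$. At $z^*$, the first sum in \eqref{eq-desc} vanishes, and the last sum is at most $\delta\,(V(\Pi)-\|z^*\|)<0$. By \eqref{eq-nest} and continuity, the same $\zeta_j$ satisfy \eqref{eq-desc} near $z^*$, for some $\kappa>0$. This proves the claim.

\medskip\noindent
\emph{Step 6. Convergence to the global minimum.}
Let $\beta^2\leq t<1$. By \eqref{eq-below}, the point $(\eps(t),z(t)/t)$ lies in $Z$, and $\|z(t)/t\|=G(t)$. Take $\zeta$ as in \eqref{eq-desc} for this point, and let $W$ be the lift of $t\zeta$ at $\theta(t)$. By \eqref{eq-lift},
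\[
	DW=0\,,\qquad e\cdot W\leq-t\kappa\,(G-\cR)\,,\qquad
	|W|^2\leq\frac{tG}2+2m\beta^2\leq\frac t2\,(\cR_1+4m)\,.
\]
Since $W\in\ker D$, we have $|e\cdot W|\leq|Qe|\,|W|$. Inserting this in \eqref{eq-mono} gives
\[
	t\,\dot G\leq-\frac{\kappa^2}{\cR_1+4m}\,(G-\cR)^2\,.
\]
Integration from $t=\beta^2$ to $t=1$ yields
\[
	G(1)-\cR\leq\frac{\cR_1+4m}{2\kappa^2\log(1/\beta)}\,,
\]
which is \eqref{eq-main}. Finally, $f_{\theta_\infty}(x)=\sum_j\eps_j\sigma(z_j\cdot x)$ with $(\eps,z)\in Z$. As $\beta\to0$, every limit point in the compact set $Z$ has $\|z\|=\cR$. This proves (ii).

\medskip\noindent
\emph{Step 7. Random directions.}
Let $\rho:=(1-\cR/\cR_+)/(2\Lambda)$. Suppose that every point of $\Sp$ is within distance $\rho$ of some $u_j^0$. The norm dual to \eqref{eq-R} is $\lambda\mapsto\max_{\Sp}|\lambda\cdot\psi|$, so
\[
	\max_j|\lambda\cdot\psi(u_j^0)|\;\geq\;(1-\Lambda\rho)\max_{\Sp}|\lambda\cdot\psi|\qquad\text{for all }\lambda\in\R^N.
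\]
Hence the $\psi(u_j^0)$ span $\R^N$, and duality gives $\cR_0\leq\cR/(1-\Lambda\rho)<\cR_+$.

By comparison of volumes, $\Sp$ is covered by at most $(1+4/\rho)^d=M$ caps of radius $\rho/2$. Each such cap therefore has probability at least $1/M$. With probability at least $1-Me^{-m/M}$, all of them contain some $u_j^0$. This proves (iii).
\end{proof}

\begin{remark}
No genericity of $y$ was used. The theorem thus covers labels produced without noise by a narrow teacher network, for which the Jacobian can lose rank at the minimizer. Whenever the teacher is the only minimum norm interpolant as a function, the trained network converges to it locally uniformly.
\end{remark}

\section{Gauss-Newton flow for networks without normalization}

We now remove the normalization and the pairing of neurons, at the price of smoothing the activation. In this section, $\psi:\R^d\to\R^N$ is any semialgebraic map that is positively homogeneous of degree one and $C^2$ away from the origin, and whose values span $\R^N$. The norm $\cR$ is defined by \eqref{eq-R} with this $\psi$. An example is
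\[
	\psi_i(w)=\tfrac12\Big(w\cdot x_i+\sqrt{(w\cdot x_i)^2+\eta^2|w|^2}\Big)
\]
for small $\eta>0$. As $\eta\to0$, it converges to \eqref{eq-psi} uniformly on $\Sp$, so the two norms $\cR$ become arbitrarily close.

For $\theta=(a_j,w_j)_{j\leq m}$ with all $w_j\neq0$, we set
\[
	F(\theta)=\sum_ja_j\psi(w_j)\,,\qquad\cE(\theta)=\tfrac12|\theta|^2\,.
\]
We start the flow \eqref{eq-GN} from $a_j(0)=0$ and $w_j(0)=\alpha w_j^0$. The initial directions are described by the probability measure
\begin{equation}\label{eq-pi}
	\pi=\frac{\sum_j|w_j^0|^2\,\delta_{w_j^0/|w_j^0|}}{\sum_j|w_j^0|^2}\qquad\text{on }\Sp\,.
\end{equation}

\begin{theorem}\label{thm-smooth}
For almost every $y\in\R^N$, every probability measure $\pi_0$ with full support on $\Sp$ has a weak neighborhood $U$ with the following property. If the measure \eqref{eq-pi} lies in $U$, then for every $\alpha>0$ the orbit exists, is unique, and converges to an interpolant $\theta_\infty$. Moreover,
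\[
	\lim_{\alpha\to0}\cE(\theta_\infty)=\cR(y)\,.
\]
In particular, if $w_1^0,w_2^0,\dots$ are independent standard Gaussian vectors, then almost surely this holds for every sufficiently large finite width $m$.
\end{theorem}

\begin{proof}
\emph{Step 1. One system for all widths.}
For a neuron $n=(a,w)$, let $h(n):=a\psi(w)$ and $k(n):=dh(n)\,dh(n)^T$. For any probability measure $\pi$ on $\Sp$, consider
\begin{equation}\label{eq-mf}
\begin{gathered}
	\partial_tn(t,\omega)=dh(n(t,\omega))^T\lambda(t)\,,\qquad n(0,\omega)=(0,\omega)\,,\qquad\omega\in\Sp\,,\\
	\lambda(t):=\Big(\int k(n(t,\omega))\,d\pi(\omega)\Big)^{-1}y\,.
\end{gathered}
\end{equation}
We assume that the initial kernel $\int\psi\psi^Td\pi$ is invertible, which is the case near $\pi_0$. Then \eqref{eq-mf} is a locally Lipschitz differential equation in $C(\Sp;\R^{1+d})$, and has a unique maximal solution. This solution satisfies $\int h(n)\,d\pi=ty$ and, by homogeneity, $|w|^2-a^2=1$. For $t>0$, let
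\[
	G:=\frac1{2t}\int|n|^2d\pi\,,\qquad K:=\frac1t\int k(n)\,d\pi\,,\qquad\mu:=2t\lambda=2K^{-1}y\,.
\]
Since $dh(n)n=2h(n)$, in the time $\tau:=\log t$ we have
\begin{equation}\label{eq-diss}
	\partial_\tau G=-E\,,\qquad E:=G-\mu\cdot y\,.
\end{equation}

If $\pi$ is the measure \eqref{eq-pi} and $\bar\alpha^2:=\alpha^2\sum_j|w_j^0|^2$, then
\[
	(a_j,w_j)(s)=\alpha|w_j^0|\;n\Big(\frac{1-e^{-s}}{\bar\alpha^2},\frac{w_j^0}{|w_j^0|}\Big)
\]
solves \eqref{eq-GN}. The Jacobian has full rank along this solution, so it is the only one. If \eqref{eq-mf} has a global solution, then $\theta_\infty$ exists and $\cE(\theta_\infty)=G(\bar\alpha^{-2})$. It thus suffices to prove global existence and $\lim_{t\to\infty}G(t)=\cR(y)$ for all $\pi$ near $\pi_0$.

\medskip\noindent
\emph{Step 2. The exceptional labels.}
All neurons lie in the cone $\cK:=\{|a|\leq|w|\}\setminus\{0\}$. Let $\cQ$ be the convex cone generated by the vectors $(\frac12|n|^2,h(n),k(n))$ with $n\in\cK$. These vectors are continuous and homogeneous of degree two in $n$. So the part of $\cQ$ on which the first coordinate is at most a given constant is compact, and $(G,y,K)\in\cQ$ at all times. By Carath\'eodory's theorem, every nonzero element of $\cQ$ has the form
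\begin{equation}\label{eq-cara}
	\big(\cE(\phi),\,F(\phi),\,D(\phi)D(\phi)^T\big)
\end{equation}
for a network $\phi$ with at most $m_0:=1+N+N^2$ neurons, all in $\cK$. If $\phi$ represents $(G,y,K)$, then $D(\phi)\phi=2y$ gives
\begin{equation}\label{eq-E}
	E=\tfrac12\,|\phi-D(\phi)^T\mu|^2\geq0\,,\qquad G=\cE(\phi)\geq\cR(y)\,.
\end{equation}

We use three standard facts \cite{bcr}. A semialgebraic surjection has a semialgebraic section. A semialgebraic map on a set of dimension $l$ is smooth on some $l$-dimensional submanifold contained in that set. A semialgebraic map from a set of dimension at most $N$ to $\R^N$ has finite fibers over almost every point.

Fix a width at most $m_0$. The critical values of $F$ form a semialgebraic null set. Otherwise, there would be a smooth family of critical points $\phi(y)$ with $F(\phi(y))=y$ on an open set, and differentiation would show that $D(\phi(y))$ is onto. Next, let
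\[
	\cS:=\{(F(\phi),\cE(\phi),\mu)\;:\;\phi=D(\phi)^T\mu\}\subset\R^N\times\R\times\R^N\,,
\]
with coordinates $(y,G,\mu)$. On a submanifold of $\cS$ of maximal dimension, we can choose $\phi$ smoothly. There $dG=\phi\cdot d\phi=\mu\cdot dy$, and hence $\sum_id\mu_i\wedge dy_i=0$. The tangent spaces thus project injectively onto isotropic subspaces of the symplectic space $\R^{2N}$ with coordinates $(y,\mu)$. Therefore $\dim\cS\leq N$.

Taking all widths up to $m_0$ together, we conclude that almost every $y\neq0$ has the following two properties.
\begin{enumerate}
\item[(a)] If $(G,y,K)\in\cQ$, then $K$ is invertible.
\item[(b)] The set $\cS_y$ of pairs $(G,\mu)=(G,2K^{-1}y)$ with $(G,y,K)\in\cQ$ and $E=0$ is finite.
\end{enumerate}
We fix such a $y$.

\medskip\noindent
\emph{Step 3. Global existence and convergence.}
By \eqref{eq-diss} and \eqref{eq-E}, $G$ is nonincreasing. After any positive time, $(G,y,K)$ therefore stays in a compact subset of $\cQ$. By (a), $K^{-1}$ and $\mu$ are bounded there. On $\cK$, both $|dh(n)|$ and $|dk(n)|$ are at most $C|n|$. Together with $|w|\geq1$, this shows that the solution of \eqref{eq-mf} is global. It also gives $|\partial_\tau K|\leq C(1+|\mu|)G$.

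Thus $G$, $\mu$ and $E$ are Lipschitz functions of $\tau\geq0$. As $E$ is nonnegative and integrable, $E\to0$. So the limit set of the bounded curve $(G,\mu)$ lies in $\cS_y$. This limit set is connected, and $\cS_y$ is finite. Hence
\begin{equation}\label{eq-lim}
	(G,\mu)\longrightarrow(G_*,\mu_*)\in\cS_y\,,\qquad G_*=\mu_*\cdot y\geq\cR(y)\,.
\end{equation}

\medskip\noindent
\emph{Step 4. Optimality for $\pi=\pi_0$.}
Let $g:=\mu_*\cdot\psi$ and $g_\tau:=\mu(\tau)\cdot\psi$, as functions on $\Sp$. By \eqref{eq-R} and \eqref{eq-lim}, the equality $G_*=\cR(y)$ follows once we show that $|g|\leq1$. Suppose that $\max g>1$. The case $\min g<-1$ follows by reversing the signs of $a$ and $y$.

Write $a=\sinh\xi$ and $w=u\cosh\xi$ with $u\in\Sp$. With $\nabla$ the gradient on $\Sp$, the system \eqref{eq-mf} becomes
\[
	\partial_\tau\xi=\tfrac12\,g_\tau(u)\,,\qquad\partial_\tau u=\tfrac12\tanh\xi\;\nabla g_\tau(u)\,.
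\]
The semialgebraic function $g$ has finitely many critical values. Choose a regular value $c\in(1,\max g)$ and a number $c'\in(1,c)$, and let $\Omega:=\{g>c\}$. Since $g_\tau\to g$ in $C^1$, there is a $\tau_0$ such that for $\tau\geq\tau_0$,
\[
	g_\tau\geq c'\;\text{ on }\overline\Omega\,,\qquad\nabla g_\tau\cdot\nabla g>0\;\text{ on }\partial\Omega\,.
\]
For these times, the set $\{u\in\Omega,\,\xi>0\}$ is invariant forward in time, and the set $\{u\in\Omega,\,\xi\leq0\}$ is invariant backward in time. A neuron in the second set at time $\tau_1>\tau_0$ thus had $\xi\leq-\frac12(\tau_1-\tau_0)$ at time $\tau_0$. But at time $\tau_0$, the function $\xi$ is bounded on $\Sp$. So for large $\tau_1$, no neuron lies in the second set at time $\tau_1$.

The map $\omega\mapsto u$ at time $\tau_1$ is homotopic to the identity of $\Sp$, hence onto. The set of $\omega$ with $u\in\Omega$ at time $\tau_1$ is therefore open and nonempty, and has positive $\pi_0$-measure. These neurons have $\xi>0$, so $\xi\geq\frac{c'}2(\tau-\tau_1)$ for all $\tau\geq\tau_1$. It follows that
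\[
	G=\tfrac12\,e^{-\tau}\int\cosh(2\xi)\,d\pi_0\;\longrightarrow\;\infty\,,
\]
which contradicts the monotonicity of $G$.

\medskip\noindent
\emph{Step 5. Exact optimality near $\pi_0$.}
By (b), there is an $\cR'>\cR(y)$ such that no pair in $\cS_y$ has $\cR(y)<G<\cR'$. By Step 4, there is a finite time $t=T$ at which $G<\cR'$ for $\pi_0$.

Let $n_0$ be the solution for $\pi_0$. The functions $k(n_0(t,\cdot))$, $0\leq t\leq T$, form a compact family in the uniform norm. Their integrals against $\pi-\pi_0$ thus tend to zero uniformly in $t$ as $\pi\to\pi_0$ weakly. Near $n_0$, the right side of \eqref{eq-mf} is then Lipschitz, uniformly for $\pi$ near $\pi_0$. By Gronwall's inequality, $G(T)$ is continuous in $\pi$ at $\pi_0$. So $G(T)<\cR'$ for all $\pi$ in a neighborhood $U$ of $\pi_0$.

For $\pi\in U$, monotonicity gives $G_*<\cR'$, and then \eqref{eq-lim} gives $G_*=\cR(y)$. For Gaussian weights, the measures \eqref{eq-pi} converge almost surely to the uniform measure as $m\to\infty$, by the law of large numbers.
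\end{proof}

\section{Comparison with training on fixed features}\label{sec-comp}

We return to the ReLU map \eqref{eq-psi}. If the directions are frozen, the best possible value of the norm is $\cR_0(y)$. The next statement shows that this falls short of the global minimum at every finite width. The exact limit in Theorem \ref{thm-relu} therefore depends on the hidden directions being learned.

\begin{proposition}
If $u_1^0,\dots,u_m^0$ are drawn from a distribution without atoms, then $\cR_0(y)>\cR(y)$ almost surely.
\end{proposition}

\begin{proof}
Let $\lambda$ attain the maximum in \eqref{eq-R}, and let $g:=\lambda\cdot\psi$, so that $|g(z)|\leq|z|$. A minimizer in \eqref{eq-R} satisfies $\sum_k|c_k|=\sum_kc_kg(u_k)$. It thus uses only directions with $|g(u)|=1$. Suppose that $u\neq u'$ have the same activation pattern and $g(u)=g(u')=\pm1$. Then $|g(u+u')|=2>|u+u'|$, which is impossible. So only finitely many directions can occur in a minimizer, and the $u_j^0$ miss all of them almost surely.
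\end{proof}

\begin{remark}
Both theorems concern the Gauss-Newton flow in continuous time, and make no claim of computational efficiency. The width bound in Theorem \ref{thm-relu} is exponential in $d$ and depends on the gap \eqref{eq-gap}, while the width in Theorem \ref{thm-smooth} is not explicit. We do not settle the case of the exact ReLU without normalization. There, the direction of a neuron can depend discontinuously on its initial value, so that Step 4 in the proof of Theorem \ref{thm-smooth} does not apply.
\end{remark}

\end{document}
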